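# Hankel singular values and error bounds for the symmetric tensor approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a noisy symmetric tensor is commonly estimated by truncating the singular value decomposition of a Hankel (catalecticant) matrix. The discarded singular values bound the best approximation error from below. We determine when they also bound it from above, up to a constant factor.

For complex symmetric tensors of order $d\ge3$, dimension $n\ge2$ and subgeneric target rank $r$, this happens exactly when $n=2$, or $r\le2$, or $(d,n,r)$ is one of six exceptional triples.

Other flattenings do not remove the obstruction. Already for $n=r=3$, there is a bounded family of tensors at distance of order $t^2$ from rank three, on which any prescribed finite set of linear flattenings detects an error of only $O(t^3)$.

We also prove a matching upper bound: for rank three and $d\ge4$, the optimal Hölder exponent is $2/3$ in every dimension $n\ge3$.

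**Keywords:** symmetric tensor decomposition, low rank approximation, Hankel matrix, error bound, secant variety, flattening.

**MSC:** 15A69, 15A18, 14N07, 65K10.

## 1. Introduction

Symmetric tensors of order $d$ and dimension $n$ can be identified with forms of degree $d$ in $\mathbf x=(x_1,\dots,x_n)$. Those of symmetric rank at most $r$ make up the set
$$\Sigma_r=\Big\{\sum_{i=1}^r(v_i^\top\mathbf x)^d \;\Big|\; v_i\in\mathbb C^n\Big\}.$$
Its closure $\overline\Sigma_r$ is an irreducible variety, which fills the space when $r$ reaches the generic rank $r_g$. The optimal error in the Symmetric Tensor Approximation problem (STA) is
$$\delta_r(p)=\inf_{q\in\Sigma_r}\|p-q\|,$$
where the norm is the apolar (Frobenius) norm.

Khouja, Khalil and Mourrain [16] treat this problem by Riemannian Newton methods, and use the truncated Singular Value Decomposition (SVD) of a Hankel matrix twice. Truncation to rank one defines their retraction on the Veronese manifold. Truncation to rank $r$ is the first step of their initialization, which comes from [14]. The same singular values are used to select the rank in [20].

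Let $\varepsilon_r(p)$ be the largest error made by truncating one of the Hankel matrices of $p$ to rank $r$. Then $\varepsilon_r(p)\le\delta_r(p)$, with equality for matrices. We ask for which $(d,n,r)$ there is a constant $C$ such that
$$\delta_r(p)\le C\,\varepsilon_r(p)\qquad\text{for all }p. \tag{EB}$$
When (EB) fails, no algorithm can guarantee a rank-$r$ residual proportional to the discarded singular values.

For $r=1$, the error bound of the higher order SVD gives (EB) with $C=\sqrt d$ [10]. For larger ranks, Nie [20] proves quasi-optimality of an algebraic method near a low rank tensor, by a perturbation analysis that is not uniform in the tensor. Hu, Sun and Toh [15] certify quasi-optimality in order three when a best approximation is well conditioned.

Much is known about the zero set of $\varepsilon_r$. It equals $\overline\Sigma_r$ when $d\ge2r$ and $n\le4$ [6]. For $d\ge4$, the Hankel minors of size four define $\overline\Sigma_3$, even scheme-theoretically [17]. There is also a set-theoretic limitation common to all linear flattenings, the cactus barrier [7, 11, 13]. It comes from non-smoothable Gorenstein schemes, so it is absent for $r\le13$ [8]. These results do not compare the sizes of $\varepsilon_r$ and $\delta_r$.

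### 1.1. Contributions

We settle (EB) for all $d\ge3$, $n\ge2$ and $1\le r<r_g$ (Theorem 4.7). It holds if and only if $n=2$, or $r\le2$, or $(d,n,r)$ belongs to
$$\mathcal E=\{(4,3,4),\ (4,3,5),\ (4,4,8),\ (4,4,9),\ (4,5,14),\ (6,3,9)\}.$$
In each of these cases the constant is explicit. Three of the triples are the defective quartic cases of Alexander and Hirschowitz [1]. Two others, $(4,4,8)$ and $(6,3,9)$, are exceptions to generic identifiability [9].

The main negative result (Theorem 4.6) applies to arbitrary linear flattenings, including Koszul and Young flattenings. It is a metric barrier that begins at rank three, where flattenings still detect border rank exactly.

Finally, for $d\ge4$ we prove the global inequality
$$\delta_3(p)\le C_d\,\|p\|^{1/3}\,\varepsilon_3(p)^{2/3},$$
whose exponent is optimal for every $n\ge3$ (Theorem 5.5). No genericity or conditioning assumption is needed.

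The cases $n=2$ and $r\le2$ follow quickly from classical tools and are included to complete the classification. To our knowledge, the classification, the barrier and the sharp exponent are new.

### 1.2. Outline

Section 2 fixes the notation. Section 3 proves the linear bounds. In Section 4 we construct the obstruction and deduce the classification. Section 5 treats rank three, Section 6 gives examples, and Section 7 concludes. Two computations are deferred to Appendix A.

## 2. Notation and preliminaries

Let $R_j=\mathbb C[\mathbf x]_j$ and $s_{n,j}=\dim R_j$. Throughout, $d\ge3$ and
$$k=\lfloor d/2\rfloor,\qquad N=s_{n,k}.$$
The apolar norm of $p=\sum_{|\alpha|=d}\binom d\alpha p_\alpha\mathbf x^\alpha$ is given by $\|p\|^2=\sum\binom d\alpha|p_\alpha|^2$, and similarly in other degrees. We associate to $p$ the linear functional $\Lambda_p$ on $R_d$ with $\Lambda_p(\mathbf x^\alpha)=p_\alpha$. The map $p\mapsto\Lambda_p$ is a linear isometry onto the dual of $R_d$. It sends $(v^\top\mathbf x)^d$ to the evaluation at $v$.

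**Definition 2.1.** The Hankel matrix $H_p^{j,d-j}$ is the matrix of the bilinear form $(f,g)\mapsto\Lambda_p(fg)$ in orthonormal bases of $R_j$ and $R_{d-j}$. Writing $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, we set
$$\varepsilon_r(p)=\max_{0<j<d}\Big(\sum_{i>r}\sigma_i\big(H_p^{j,d-j}\big)^2\Big)^{1/2}.$$

The Frobenius norm of $H_p^{j,d-j}$ is $\|p\|$, and its rank is at most $r$ when $p\in\Sigma_r$. Hence $\varepsilon_r(p)\le\delta_r(p)\le\|p\|$. Using unnormalized monomial bases would only change the constants below.

We use three known results.

* **(B)** *Bombieri's inequality* [4]. If $f\in R_a$ and $g\in R_b$, then $\|fg\|\ge\binom{a+b}a^{-1/2}\|f\|\,\|g\|$.
* **(AH)** *The Alexander–Hirschowitz theorem* [1], see also [5, Section 3]. If $r<r_g$, then $\dim\overline\Sigma_r=nr$, except for $(d,n,r)=(3,5,7)$, $(4,3,5)$, $(4,4,9)$, $(4,5,14)$. In these cases $\overline\Sigma_r$ is a hypersurface.
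* **(S)** Let $n\le3$, and let $\varphi$ be a homomorphism from $\mathbb C[\mathbf x]$ onto an algebra $\mathcal A$ of dimension $r$ that sends one variable to $1$. For every linear functional $\mu$ on $\mathcal A$, the restriction of $\mu\circ\varphi$ to $R_d$ is $\Lambda_q$ for some $q\in\overline\Sigma_r$.

Statement (S) holds because finite subschemes of the plane are smoothable [12], and the span of a smoothable scheme lies in the corresponding secant variety [6]. For $n=2$ it is Sylvester's theorem: if $\Lambda_q(gR_{d-r})=0$ for a nonzero $g\in R_r$, then $q\in\overline\Sigma_r$.

## 3. Linear error bounds

### 3.1. Binary forms and rank at most two

The first lemma is the compression step of the higher order SVD [10].

**Lemma 3.1.** *Let $p\in R_d$ and $r\le n$. There is a form $q$ in $r$ variables such that*
$$\|q\|\le\|p\|,\qquad\varepsilon_r(q)\le\varepsilon_r(p),\qquad\delta_r(p)^2\le d\,\varepsilon_r(p)^2+\delta_r(q)^2.$$

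*Proof.* After a unitary change of variables, the rows of $H_p^{1,d-1}$ are orthogonal and have decreasing norms. The squared norm of row $i$ is $\sum_\alpha\frac{\alpha_i}d\binom d\alpha|p_\alpha|^2$. Thus $q=p(x_1,\dots,x_r,0,\dots,0)$ satisfies $\|p-q\|^2\le d\,\varepsilon_r(p)^2$. The Hankel matrices of $q$ are submatrices of those of $p$, and $p-q$ is orthogonal to all forms in $x_1,\dots,x_r$. The three inequalities follow. ∎

**Lemma 3.2.** *Let $j\le k$, and let $\sigma$ be the singular value of index $s_{n,j}$ of $H_p^{j,d-j}$. There are $q\in R_d$ and a nonzero $g\in R_j$ with $\Lambda_q(gR_{d-j})=0$ and $\|p-q\|\le\binom dj^{1/2}\sigma$.*

*Proof.* The last singular vector gives a unit form $g$ with $|\Lambda_p(gf)|\le\sigma\|f\|$ for all $f\in R_{d-j}$. By (B), the restriction of $\Lambda_p$ to $gR_{d-j}$ has norm at most $\binom dj^{1/2}\sigma$. Define $\Lambda_q$ to be zero on this subspace and equal to $\Lambda_p$ on its orthogonal complement. ∎

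**Proposition 3.3.** *For $n=2$ and $r<r_g$, (EB) holds with $C=\binom dr^{1/2}$. For every $n\ge2$, it holds with $C=\sqrt d$ if $r=1$ and with $C=\binom{d+1}2^{1/2}$ if $r=2$.*

*Proof.* For $n=2$ we have $r_g=k+1$, so Lemma 3.2 applies with $j=r$, and (S) gives the first claim. The others follow from Lemma 3.1, since $\delta_1$ vanishes in one variable, $\delta_2$ vanishes on binary cubics, and $d+\binom d2=\binom{d+1}2$. ∎

### 3.2. The six exceptional cases

In this subsection $d=2k\ge4$ and $n\ge3$. For $c\in\{1,2\}$, let
$$K_c=\{p\in R_d\mid \operatorname{rank}H_p^{k,k}\le N-c\}\supseteq\overline\Sigma_{N-c}.$$

**Lemma 3.4.** *We have $K_c=\overline\Sigma_{N-c}$ if and only if $(d,n,N-c)\in\mathcal E$.*

*Proof.* The set $K_c$ is a linear section of the variety of symmetric matrices of corank at least $c$. Each of its components therefore has codimension at most $\binom{c+1}2$. Equality with $\overline\Sigma_{N-c}$ requires
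$$n(N-c)\ge s_{n,2k}-\binom{c+1}2. \tag{1}$$
The solutions of (1) are exactly the triples in $\mathcal E$ (Appendix A.1).

Conversely, $K_1$ is the image of the vector bundle over $\mathbb P(R_k)$ whose fibre at $g$ is $\{p\mid\Lambda_p(gR_k)=0\}$. So $K_1$ is irreducible. It is a proper subvariety, since a sum of $N$ general powers has an invertible middle Hankel matrix. In the four cases with $c=1$, $\overline\Sigma_{N-1}$ is a hypersurface by (AH), and equality follows.

In the two cases with $c=2$, we have $k=2$. Then $K_2$ is the union of the spaces $\{p\mid\Lambda_p(WR_2)=0\}$ over the two-dimensional subspaces $W\subset R_2$. There are two types of $W$.

* Those without a common factor form an irreducible family of dimension $2(N-2)$, and $\dim WR_2=2N-1$. They contribute an irreducible set of dimension at most $s_{n,4}-3$.
* Those with a common linear factor depend on $3n-5$ parameters, and $\dim WR_2=2N-n=n^2$. They contribute a set of codimension at least $n^2-3n+5\ge5$.

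The second set cannot be dense in a component. Hence $K_2$ is irreducible of codimension three. Its dimension is $12$ for $n=3$ and $32$ for $n=4$, which is $\dim\overline\Sigma_{N-2}$ by (AH). ∎

**Proposition 3.5.** *The distance from any $p\in R_d$ to $K_c$ is at most $2\binom dk^{1/2}\varepsilon_{N-c}(p)$. In particular, (EB) holds for the triples in $\mathcal E$ with $C=2\binom dk^{1/2}$.*

*Proof.* For $c=1$, apply Lemma 3.2. For $c=2$, we use a descent argument of the kind familiar from alternating projections [18]. Set $\beta=\binom dk^{-1/2}$ and $H=H_p^{k,k}$, and let
$$\phi(p)^2=\sigma_{N-1}(H)^2+\sigma_N(H)^2=\min_{u,v\ \text{orthonormal}}\big(\|Hu\|^2+\|Hv\|^2\big).$$
Assume $\phi(p)>0$. By the Takagi factorization, $H=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ in some orthonormal basis of $R_k$. Let $u,v$ be its last two elements, and put
$$w=\sigma_{N-1}u^2+\sigma_Nv^2=(\sqrt{\sigma_{N-1}}\,u+\mathbf i\sqrt{\sigma_N}\,v)(\sqrt{\sigma_{N-1}}\,u-\mathbf i\sqrt{\sigma_N}\,v).$$
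By (B), $\|w\|\ge\beta(\sigma_{N-1}+\sigma_N)\ge\beta\phi(p)$. Choose a unit form $z$ with $\Lambda_z(w)=\|w\|$. Its Hankel matrix has Frobenius norm one. Testing the minimum on $u,v$ gives, for $\tau>0$,
$$\phi(p-\tau z)^2\le\phi(p)^2-2\tau\|w\|+\tau^2.$$
A step of length $\tau=\beta\phi(p)$ therefore multiplies $\phi$ by at most $\sqrt{1-\beta^2}$. Repeating it, we converge to a point of $K_2$ along a path of length at most
$$\frac{\beta\,\phi(p)}{1-\sqrt{1-\beta^2}}\le\frac{2\phi(p)}\beta.$$
The last assertion follows from Lemma 3.4. ∎

## 4. An obstruction for all linear flattenings

Set $N^*=N$ if $d$ is odd and $N^*=N-3$ if $d$ is even. Until Subsection 4.4, we assume
$$n\ge3,\qquad3\le r\le N^*.$$
This range contains every rank $r\ge3$ for which the initialization of [16] applies.

### 4.1. Construction of the tensors

Let $\Omega=\{x^2,xy,y^2\}$. For a linear functional $\mu$ on polynomials in $x,y$ of degree at most three, and for $\omega\in\Omega$, set
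$$G=\big(\mu(uv)\big)_{u,v\in\{1,x,y\}},\qquad c_\omega=\big(\mu(\omega),\mu(\omega x),\mu(\omega y)\big)^\top.$$
When $G$ is invertible, define
$$F(\mu)=c_{x^2}^\top G^{-1}c_{y^2}-c_{xy}^\top G^{-1}c_{xy}. \tag{2}$$
If $F(\mu)\ne0$, then $\mu$ has no cubature formula with three nodes. Such failures of Gaussian cubature in two variables are classical [19]. We shrink a functional of this kind to scale $t$, as is done for clusters of nodes in super-resolution [3].

Write $f=\sum f_{ab}x^ay^b$ for a power series, and let
$$\lambda(f)=f_{10}+f_{02}+f_{30},\qquad\lambda_t(f)=t^{-1}\lambda\big(f(tx,ty)\big)=f_{10}+tf_{02}+t^2f_{30}.$$
For $\lambda$ we find
$$G=\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix},\quad c_{x^2}=\begin{pmatrix}0\\1\\0\end{pmatrix},\quad c_{y^2}=\begin{pmatrix}1\\0\\0\end{pmatrix},\quad c_{xy}=0,\quad F(\lambda)=1. \tag{3}$$

Let $\mathbf e_1,\dots,\mathbf e_n$ be the canonical basis. For $1\le i\le n-2$ and $f\in\mathbb C[\mathbf x]$, put
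$$P_i=\mathbf e_{i+2},\qquad f^{[i]}(x,y)=f(P_i+x\mathbf e_1+y\mathbf e_2).$$
Define $h\in R_{d-k-2}$ by $h=1$ if $d\le4$, and $h=\sum_{j=1}^nx_j^{d-k-2}$ otherwise. Then $h(P_i)=1$. Finally, let
$$Y=\{h=0\}\cup\{x_1=x_2=0\}\subset\mathbb C^n.$$

**Lemma 4.1.** *There are an integer $1\le m\le n-2$, equal to $1$ if $d$ is odd, and points $Q_1,\dots,Q_{r-3m}\in Y$ such that the following $r$ functionals are linearly independent on $R_k$:*
$$f\mapsto f^{[i]}_{00},\ f^{[i]}_{10},\ f^{[i]}_{01}\quad(i\le m),\qquad f\mapsto f(Q_j)\quad(j\le r-3m). \tag{4}$$

*Proof.* The form $h$ is squarefree and is not in $(x_1,x_2)$, so the ideal of $Y$ is $(hx_1,hx_2)$. Its part $I$ of degree $k$ has dimension $2$ for odd $d$ and $2n-1$ for even $d$.

Evaluations at points of $Y$ span the annihilator of $I$. Those at $P_1,\dots,P_m$ are independent. We can therefore extend them to an independent family of evaluations on $Y$ of any size from $m$ to $N-\dim I$.

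The $2m$ derivatives in (4) are independent on $I$. To see this, test them on $hx_1,hx_2$ for odd $d$, and on the forms $hx_1x_{i+2},hx_2x_{i+2}$ for even $d$. We thus obtain every $r$ with
$$3m\le r\le N-\dim I+2m.$$
For odd $d$ this is $3\le r\le N$. For even $d$, the interval with $m=n-2$ ends at $N-3$. There is no gap between the intervals for $m$ and $m+1$ when $m\le N-2n-1$. This holds for $1\le m\le n-3$, because $N\ge\binom{n+1}2\ge3n-2$ for $n\ge4$. ∎

For $0<t\le1$, we define a bounded family $p_t\in R_d$ by
$$\Lambda_{p_t}(f)=\sum_{i=1}^m\lambda_t\big(f^{[i]}\big)+\sum_{j=1}^{r-3m}f(Q_j). \tag{5}$$

### 4.2. The distance to rank $r$

We use a variant of Strassen's commutation equations [21].

**Lemma 4.2.** *Let $q\in\Sigma_r$, $f_1,\dots,f_r\in R_k$ and $\ell\in R_{d-2k}$. Suppose that $A=(\Lambda_q(\ell f_if_j))_{i,j}$ is invertible. For $g\in R_{d-k}$, let $b(g)=(\Lambda_q(gf_i))_i$. If $g,g',g''\in R_{d-k}$ satisfy $gg'=(g'')^2$, then*
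$$b(g)^\top A^{-1}b(g')=b(g'')^\top A^{-1}b(g'').$$

*Proof.* Write $q=\sum_{\nu=1}^r(v_\nu^\top\mathbf x)^d$, and let $E=(f_i(v_\nu))_{\nu,i}$ and $D=\operatorname{diag}(\ell(v_\nu))$. Then $A=E^\top DE$, so $E$ and $D$ are invertible. Since $b(g)=E^\top(g(v_\nu))_\nu$, we get
$$b(g)^\top A^{-1}b(g')=\sum_\nu\frac{(gg')(v_\nu)}{\ell(v_\nu)}.$$
This depends only on the product $gg'$. ∎

**Proposition 4.3.** *There is $\kappa>0$ such that $\delta_r(p_t)\ge\kappa t^2$ for all small $t>0$.*

*Proof.* Otherwise, along a sequence $t\to0$, there are $q_t\in\Sigma_r$ with $\|p_t-q_t\|=o(t^2)$.

Take $\ell=1$ for even $d$. For odd $d$, take a linear form with $\ell(P_1)=1$ and $\ell(Q_j)\ne0$ for all $j$. Choose $r$ forms in $R_k$ dual to the functionals (4). Multiply those dual to a derivative by $t^{-1}$, and those dual to an evaluation at a point $Q_j$ by $t^{-1/2}$. Call the resulting family $f_1,\dots,f_r$. For $\omega\in\Omega$, set
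$$g_\omega=t^{-2}\,h\,\omega(x_1,x_2)\in R_{d-k}.$$
These forms vanish on $Y$ and satisfy $g_{x^2}g_{y^2}=g_{xy}^2$.

As $t\to0$, the polynomials $f_a^{[i]}(tx,ty)$ tend to $1,x,y$ for the three indices $a$ attached to $P_i$. For every other $a$ they tend to zero, since $f_a^{[i]}$ has no terms of degree less than two. Also $g_\omega^{[i]}(tx,ty)\to\omega$.

Form $A$ and $b(g_\omega)$ for the tensor $tq_t\in\Sigma_r$. The products $\ell f_af_{a'}$ and $g_\omega f_a$ have norm $O(t^{-3})$, while $\|tq_t-tp_t\|=o(t^3)$. The limits can therefore be computed with
$$t\Lambda_{p_t}(f)=\sum_i\lambda\big(f^{[i]}(tx,ty)\big)+t\sum_jf(Q_j).$$
With $G$ and $c_\omega$ as in (3), each repeated $m$ times, we obtain
$$A\to\operatorname{diag}\big(G,\dots,G,\ell(Q_1),\dots,\ell(Q_{r-3m})\big),\qquad b(g_\omega)\to(c_\omega;\dots;c_\omega;0).$$
The limit of $A$ is invertible. Passing to the limit in Lemma 4.2 gives $mF(\lambda)=0$, which contradicts (3). ∎

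### 4.3. The singular values of flattenings

**Definition 4.4.** A linear flattening is a linear map $M$ from $R_d$ to a space of matrices. Let $\widehat M(v)=M((v^\top\mathbf x)^d)$ and $\rho=\max_v\operatorname{rank}\widehat M(v)$. We set
$$\varepsilon_r^M(p)=\Big(\sum_{i>\rho r}\sigma_i(M(p))^2\Big)^{1/2}.$$

Since $M$ has rank at most $\rho r$ on $\Sigma_r$, we have $\varepsilon_r^M\le\|M\|\,\delta_r$. Hankel matrices are flattenings with $\rho=1$. The local factorization in the next proof is the idea underlying the cactus barrier [7, 13].

**Proposition 4.5.** *If $\widehat M(P_i)$ has rank $\rho$ for every $i\le m$, then $\varepsilon_r^M(p_t)=O(t^3)$.*

*Proof.* For a power series $u$, put
$$a_t(u)=u_{00}+t^2u_{20},\qquad b_t(u)=u_{10}+tu_{02}+t^2u_{30}.$$
Comparing the coefficients of $1,t,t^2$ shows that
$$\lambda_t(uv)=a_t(u)b_t(v)+b_t(u)a_t(v)+t\,u_{01}v_{01}+O(t^3). \tag{6}$$

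The entries of $\widehat M$ are forms of degree $d$, and by linearity $M(p)=\Lambda_p(\widehat M)$ entrywise. The matrix $\widehat M^{[i]}(x,y)$ has rank at most $\rho$ everywhere, and one of its $\rho\times\rho$ submatrices is invertible at the origin. The corresponding Schur complement vanishes identically. Hence $\widehat M^{[i]}=BB'$ for matrices of power series $B$ with $\rho$ columns and $B'$ with $\rho$ rows. By (6),
$$\lambda_t\big(\widehat M^{[i]}\big)=a_t(B)b_t(B')+b_t(B)a_t(B')+tB_{01}B'_{01}+O(t^3).$$
Each of the three products has rank at most $\rho$, and so does each $\widehat M(Q_j)$. By (5), $M(p_t)$ is within $O(t^3)$ of a matrix of rank at most $\rho r$. ∎

**Theorem 4.6.** *Let $n\ge3$, $d\ge3$ and $3\le r\le N^*$. For every finite set $\mathcal M$ of linear flattenings, there are $\kappa>0$ and a bounded family $\tilde p_t\in R_d$ such that, as $t\to0^+$,*
$$\delta_r(\tilde p_t)\ge\kappa t^2,\qquad\max_{M\in\mathcal M}\varepsilon_r^M(\tilde p_t)=O(t^3).$$

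*Proof.* A matrix $U\in GL_n(\mathbb C)$ acts on $R_d$ by $(v^\top\mathbf x)^d\mapsto((Uv)^\top\mathbf x)^d$. It preserves $\Sigma_r$ and changes distances by bounded factors. For a general $U$, every $\widehat M$ with $M\in\mathcal M$ attains its maximal rank at all the points $UP_i$. Set $\tilde p_t=Up_t$. The first estimate follows from Proposition 4.3, and the second from Proposition 4.5 applied to $M\circ U$. ∎

### 4.4. The classification

**Theorem 4.7.** *Let $d\ge3$, $n\ge2$ and $1\le r<r_g$. Then (EB) holds for some constant $C$ if and only if $n=2$, or $r\le2$, or $(d,n,r)\in\mathcal E$.*

*Proof.* Sufficiency is given by Propositions 3.3 and 3.5. Conversely, suppose that (EB) holds with $n\ge3$ and $r\ge3$.

Theorem 4.6, applied to the Hankel matrices, excludes $r\le N^*$. If $r\ge N$, then $\varepsilon_r$ vanishes identically, whereas $\delta_r$ does not because $r<r_g$. So $d$ is even and $r=N-c$ with $c\in\{1,2\}$.

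Every Hankel matrix other than the middle one has rank at most $s_{n,k-1}=N-s_{n-1,k}\le N-3$. Thus $\varepsilon_r$ vanishes on $K_c$, and (EB) forces $K_c=\overline\Sigma_r$. By Lemma 3.4, $(d,n,r)\in\mathcal E$. ∎

## 5. The sharp error bound in rank three

In this section $d\ge4$. This is necessary, since $\varepsilon_3$ vanishes on all ternary cubics. Lemma 3.1 will allow us to assume $n=3$.

### 5.1. The limiting net of conics

**Lemma 5.1.** *Let $n=3$, and let $W\subset R_2$ have dimension three. After a linear change of variables, either $W\cap\mathbb C[x_1,x_2]_2=0$ or $W=\mathbb C[x_1,x_2]_2$.*

*Proof.* The space $\mathbb C[x_1,x_2]_2$ consists of the conics singular at $(0:0:1)$. If the first alternative never holds, every point of the plane is singular on some conic of $W$. By Bertini's theorem, the conics of $W$ that are singular outside the base locus form a family of dimension at most one. A conic has at most one singular point unless it is a double line. So $W$ contains infinitely many double lines.

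Three of them, $\ell_1^2,\ell_2^2,\ell_3^2$, span $W$. If the $\ell_i$ were independent, this span would contain no other double line. They therefore lie in a two-dimensional space, which gives the second alternative. ∎

Consider a sequence of ternary forms $p$ of norm one, and positive numbers $\epsilon\ge\varepsilon_3(p)$ tending to zero. We omit the index of the sequence and write $\Lambda=\Lambda_p$. The word "bounded" and the symbols $O$ and $o$ refer to this sequence. We pass to subsequences freely. Fixed linear changes of variables do not affect the estimates.

For $j=2,3$, the SVD gives a subspace $W_j\subset R_j$ of codimension three such that
$$\Lambda(gf)=O(\epsilon)\qquad\text{for bounded }g\in W_j\text{ and }f\in R_{d-j}. \tag{7}$$
We may assume that $W_2$ converges in the Grassmannian to a space $W$. We treat the two alternatives of Lemma 5.1 in turn.

### 5.2. The case of one generator

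**Proposition 5.2.** *If $W\cap\mathbb C[x_1,x_2]_2=0$, then $\delta_3(p)=O(\epsilon)$ along a subsequence.*

*Proof.* Call a form binary if it involves only $x_1,x_2$. The binary cubics have dimension four, so $W_3$ contains a unit binary cubic $g_0$, which we may assume convergent. After a fixed change of $x_1,x_2$ and a rescaling, $g_0$ is bounded and monic in $x_2$. By the hypothesis on $W$, there are bounded binary quadrics $q_i$ with
$$g_i=x_ix_3-q_i\in W_2,\qquad i=1,2,3.$$

Let $\mathcal A=\mathbb C[u]/(g_0(1,u))$. Define $\varphi:\mathbb C[\mathbf x]\to\mathcal A$ by $x_1\mapsto1$, $x_2\mapsto u$, $x_3\mapsto q_1(1,u)$. In each degree, $\varphi$ is bounded with respect to the basis $1,u,u^2$. Define $\mu$ on $\mathcal A$ by $\mu(u^i)=\Lambda(x_1^{d-i}x_2^i)$ for $i\le2$. By (S), it suffices to show that $\Delta=\Lambda-\mu\circ\varphi$ is $O(\epsilon)$ on $R_d$.

Since $\varphi(g_0)=\varphi(g_1)=0$, (7) shows that $\Delta$ is $O(\epsilon)$ on bounded multiples of $g_0$ and $g_1$. Let $(\mathrm P_j)$ be the statement that $\Delta(x_3^jf)=O(\epsilon)$ for all bounded binary $f$ of degree $d-j$.

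Division by $g_0$ gives $(\mathrm P_0)$. If $f$ is binary of degree $d-1\ge3$, then $f\equiv x_1f'$ modulo $g_0$, and $x_3x_1f'=g_1f'+q_1f'$. This gives $(\mathrm P_1)$.

By $(\mathrm P_0)$, $(\mathrm P_1)$ and (7), we have $\mu(\varphi(g_2)\varphi(f))=O(\epsilon)$ for binary monomials $f$ of degree $d-2$. As $d-2\ge2$, their images include $1,u,u^2$. The estimate therefore holds for all bounded $f\in R_{d-2}$. Hence $\Delta$ is $O(\epsilon)$ on all bounded multiples of $g_2$.

Now $(\mathrm P_2)$ follows from $(\mathrm P_1)$ and the identity
$$x_3^2(x_1f'+x_2f'')=x_3(g_1f'+g_2f'')+x_3(q_1f'+q_2f'').$$
Using $(\mathrm P_0)$ and $(\mathrm P_2)$, the argument given for $g_2$ applies to $g_3$. Finally, division by $g_3=x_3^2-q_3$ reduces every monomial to degree at most one in $x_3$. Thus $\Delta=O(\epsilon)$. ∎

### 5.3. The case of a double point

Set $x_3=1$ and $(x,y)=(x_1,x_2)$, so that $\Lambda$ acts on polynomials in $x,y$ of degree at most $d$. Let $V=\langle1,x,y\rangle$, identified with $\mathbb C^3$.

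A triple $l=(l_\omega)_{\omega\in\Omega}$ of elements of $V$ defines a commutative product $*$ on $V$ with unit $1$, by
$$x*x=l_{x^2},\qquad x*y=l_{xy},\qquad y*y=l_{y^2}.$$
The product is associative exactly when the multiplications by $x$ and $y$ commute, that is, when
$$w_1=(x*x)*y-x*(x*y)\qquad\text{and}\qquad w_2=(y*y)*x-y*(x*y)$$
vanish. In that case we call $l$ associative. The next lemma is a form of the Delone–Faddeev parametrization of cubic algebras [2].

**Lemma 5.3.** *Any triple $l$ can be made associative by changing each of its three constant terms by at most $\max(\|w_1\|,\|w_2\|)$.*

The proof is given in Appendix A.2.

**Proposition 5.4.** *If $W=\mathbb C[x_1,x_2]_2$, then $\delta_3(p)=O(\epsilon^{2/3})$ along a subsequence.*

*Proof.* The space $W_2$ has a basis $g_\omega=\omega-l_\omega$, $\omega\in\Omega$, with $l_\omega\in V$ and $l_\omega\to0$. Let $G$ and $c_\omega$ be associated to $\Lambda$ as in Subsection 4.1.

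The six entries of the symmetric matrix $G$ are distinct coefficients of $\Lambda$. Add $\epsilon$ to each diagonal entry in its Takagi factorization. This changes $\Lambda$ and $\delta_3(p)$ by $O(\epsilon)$ and preserves (7). We may therefore assume
$$\sigma:=\sigma_3(G)\ge\epsilon.$$

*Step 1: correcting the product corrects the tensor.* We claim that every bounded associative triple $l'$ satisfies
$$\delta_3(p)=O(\epsilon+\eta),\qquad\text{where }\eta=\max_\omega\|G(l'_\omega-l_\omega)\|. \tag{8}$$

By successive division, a bounded polynomial $f$ of degree at most $j$ can be written as
$$f=v+\sum_\omega g_\omega f_\omega,\qquad v\in V,\quad\deg f_\omega\le j-2,$$
with $v$ and $f_\omega$ bounded. The same is true with $g'_\omega=\omega-l'_\omega$ in place of $g_\omega$.

Take $j=d-2$ and multiply by one of the differences $l'_{\omega'}-l_{\omega'}$. The term in $v$ contributes $O(\eta)$ to $\Lambda$, and the other terms contribute $O(\epsilon)$ by (7). Consequently $\Lambda(g'_{\omega'}f)=O(\epsilon+\eta)$ for bounded $f$ of degree at most $d-2$.

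Let $\varphi:\mathbb C[x,y]\to V$ be the homomorphism onto the algebra defined by $l'$. The functional $\Lambda-\Lambda|_V\circ\varphi$ vanishes on $V$ and is $O(\epsilon+\eta)$ on the bounded multiples of the $g'_\omega$. By division, it is $O(\epsilon+\eta)$ in degree at most $d$. Now (S) gives (8).

*Step 2: a correction for large $\sigma$.* For the triple $l$, the associators $w_1,w_2$ are combinations of the $g_\omega$ with bounded coefficients of degree at most one. Since $d\ge4$, (7) gives $Gw_i=O(\epsilon)$, so $w_i=O(\epsilon/\sigma)$. Lemma 5.3 provides a bounded associative triple with $l'-l=O(\epsilon/\sigma)$. By (8),
$$\delta_3(p)=O(\epsilon/\sigma). \tag{9}$$

*Step 3: a correction for small $\sigma$.* By (7), $c_\omega=Gl_\omega+O(\epsilon)$. Using $\sigma\ge\epsilon$ and $d\ge4$, we get
$$c_\omega^\top G^{-1}c_{\omega'}=\Lambda(l_\omega l_{\omega'})+O(\epsilon+\epsilon^2/\sigma)=\Lambda(\omega\omega')+O(\epsilon).$$
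As $x^2y^2=(xy)^2$, it follows that $F(\Lambda)=O(\epsilon)$. We will make $F$ vanish by changing the moments of degree three.

We may assume that $\Lambda$ converges. Its limit is nonzero and, by (7), vanishes on all monomials of degree at least two. The limit $G_0$ of $G$ is thus nonzero and supported on its first row and column. So $G_0$ is singular, which gives $\sigma\to0$, and $G_0\xi=(1,0,0)^\top$ for some vector $\xi$. Hence
$$G^{-1}(1,0,0)^\top=\xi+G^{-1}(G_0-G)\xi=o(1/\sigma).$$
The matrix $G^{-1}$ is symmetric with spectral norm $1/\sigma$. Its lower right $2\times2$ block $B$ therefore has norm $(1+o(1))/\sigma$.

Add $z_i$ to the moment $\Lambda(x^{3-i}y^i)$ for $0\le i\le3$, and call the result $\Lambda_z$. This leaves $G$ unchanged. By (2), $F(\Lambda_z)$ is a polynomial of degree two in $z$, with quadratic part
$$B_{11}(z_0z_2-z_1^2)+B_{12}(z_0z_3-z_1z_2)+B_{22}(z_1z_3-z_2^2).$$
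The three quadrics are linearly independent. So on some complex line through the origin, parametrized by a unit vector, the leading coefficient has modulus at least a constant times $1/\sigma$. The product of the two roots on this line is $O(\epsilon\sigma)$. We can thus choose
$$z=O(\sqrt{\epsilon\sigma})\qquad\text{with}\qquad F(\Lambda_z)=0.$$

Let $c'_\omega$ be the vectors associated to $\Lambda_z$, and set $l'_\omega=G^{-1}c'_\omega$. Then $G(l'_\omega-l_\omega)=O(\sqrt{\epsilon\sigma})$. In particular $l'_\omega-l_\omega=O(\sqrt{\epsilon/\sigma})$, so $l'$ is bounded.

It remains to check that $l'$ is associative. Its product satisfies $(u*v)^\top Gw=\Lambda_z(uvw)$ for $u,v,w\in V$. The multiplications by $x$ and $y$ are therefore self-adjoint for the bilinear form $G$. Their commutator is skew-adjoint and annihilates $1$. It is thus determined by the single number
$$\big(x*(y*y)-y*(x*y)\big)^\top Gx=(l'_{y^2})^\top Gl'_{x^2}-(l'_{xy})^\top Gl'_{xy}=F(\Lambda_z)=0.$$
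So the commutator vanishes, and (8) gives
$$\delta_3(p)=O(\sqrt{\epsilon\sigma}). \tag{10}$$

To conclude, use (9) when $\sigma\ge\epsilon^{1/3}$ and (10) otherwise. ∎

**Theorem 5.5.** *For every $d\ge4$ there is a constant $C_d$ such that, for all $n$ and all $p\in R_d$,*
$$\delta_3(p)\le C_d\,\|p\|^{1/3}\,\varepsilon_3(p)^{2/3}.$$
*If $n\ge3$ and $2/3<a\le1$, there is no bound of the form $\delta_3(p)\le C\|p\|^{1-a}\varepsilon_3(p)^a$.*

*Proof.* Forms in fewer than three variables can be viewed as ternary forms. By Lemma 3.1 and the inequality $\varepsilon_3(p)\le\|p\|$, it is then enough to treat $n=3$.

If the bound failed, there would be unit forms $p_\nu$ with $\delta_3(p_\nu)>\nu\,\varepsilon_3(p_\nu)^{2/3}$. Put $\epsilon_\nu=(\delta_3(p_\nu)/\nu)^{3/2}$. Then
$$\epsilon_\nu>\varepsilon_3(p_\nu),\qquad\epsilon_\nu\to0,\qquad\delta_3(p_\nu)=\nu\,\epsilon_\nu^{2/3}.$$
By Lemma 5.1, this contradicts Proposition 5.2 or Proposition 5.4. The second assertion follows from Theorem 4.6 with $r=3$. ∎

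## 6. Examples

**Example 6.1 (an extremal family).** For $r=3$, the tensor (5) is the trinomial
$$p_t=d\,x_1x_3^{d-1}+\binom d2t\,x_2^2x_3^{d-2}+\binom d3t^2\,x_1^3x_3^{d-3}.$$
Let $t$ be small and take a tolerance $\tau$ with $t^3\ll\tau\ll t^2$. Every Hankel matrix of $p_t$ has numerical rank at most three at this tolerance. Yet no tensor of symmetric rank at most three lies within distance $\tau$ of $p_t$.

**Example 6.2 (multilinear tensors).** The rank-three case of Theorem 4.6 also holds for the canonical polyadic rank in $(\mathbb C^n)^{\otimes d}$, with $\rho$ the maximal rank of $M$ on all rank-one tensors.

Given a tensor, fix its last $d-3$ indices to $3$ and restrict the first three to $\{1,2,3\}$. Apply $\operatorname{diag}(t^{-1},t^{-1},1)$ in these three modes, and multiply by $t$. This linear map has norm $O(t^{-2})$ and does not increase the rank. It sends the trinomial $p_t$ to the fixed tensor $(\lambda(uvw))_{u,v,w\in\{1,x,y\}}$, with slices $G,G_x,G_y$.

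The $(x,y)$ entry of $G_xG^{-1}G_y-G_yG^{-1}G_x$ is $F(\lambda)=1$. This commutator vanishes for tensors of border rank at most three [21]. So $p_t$ is at distance at least a constant times $t^2$ from all tensors of rank at most three.

For general invertible $U_1,\dots,U_d$, Proposition 4.5 applies to the restriction of $M\circ(U_1\otimes\dots\otimes U_d)$ to symmetric tensors. The family $(U_1\otimes\dots\otimes U_d)p_t$ therefore satisfies both estimates.

**Example 6.3 (real nodes and positive weights).** The failure of (EB) does not require diverging terms. Consider
$$q_t=\tfrac14\sum_{\pm,\pm}(x_3\pm tx_1\pm tx_2)^d.$$
It is obtained by shrinking the functional $\mu(f)=\frac14\sum f(\pm1,\pm1)$. Here $G=I$, $c_{x^2}=c_{y^2}=(1,0,0)^\top$ and $c_{xy}=0$, so $F(\mu)=1$. The map of Example 6.2, without the final factor $t$, gives $\delta_3(q_t)\ge\kappa t^3$.

On the other hand,
$$\mu(uv)=\sum_{\chi\in\{1,x,y,xy\}}\mu(u\chi)\,\mu(v\chi).$$
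Substitute $u(tx,ty)$ and $v(tx,ty)$ for $u$ and $v$. The term with $\chi=xy$ is then $O(t^4)$, so $\varepsilon_3(q_t)=O(t^4)$.

## 7. Conclusion

We determined all subgeneric formats in which the discarded Hankel singular values measure the optimal STA error up to a constant: binary forms, ranks one and two, and six exceptional cases. For $n\ge3$ and $3\le r\le N^*$, no finite set of linear flattenings gives a Hölder exponent above $2/3$. In rank three and order at least four, the Hankel matrices attain this exponent, so no other finite set of flattenings gives a better one.

We have not determined the optimal exponent for $r\ge4$ in the cases where the Hankel minors cut out $\overline\Sigma_r$ but (EB) fails. It would be interesting to know whether it stays bounded away from zero for ternary forms with $d\ge2r$. The proof of Theorem 5.5 uses compactness, and an explicit value of $C_d$ also remains to be found.

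## Appendix A. Computation details

### A.1. The solutions of (1)

Let $n\ge3$, $k\ge2$ and $D=nN-s_{n,2k}$. Inequality (1) reads $D\ge n-1$ for $c=1$, and $D\ge2n-3$ for $c=2$. Both require the ratio
$$\frac{s_{n,2k}}{nN}=\frac1n\prod_{j=1}^{n-1}\frac{2k+j}{k+j}$$
to be less than one. This ratio increases with $k$. It also increases with $n$, because $n(2k+n)>(n+1)(k+n)$ when $kn>k+n$.

At $(n,k)=(3,4)$, $(4,3)$ and $(6,2)$, it equals $45/45$, $84/80$ and $126/126$. Only four pairs remain:

| $(n,k)$ | $N$ | $D$ | $D\ge n-1$ | $D\ge2n-3$ |
|---|---|---|---|---|
| $(3,2)$ | 6 | 3 | yes | yes |
| $(4,2)$ | 10 | 5 | yes | yes |
| $(5,2)$ | 15 | 5 | yes | no |
| $(3,3)$ | 10 | 2 | yes | no |

The resulting triples $(2k,n,N-c)$ are those of $\mathcal E$.

### A.2. Proof of Lemma 5.3

Write
$$l_{x^2}=\alpha_0+\alpha_1x+\alpha_2y,\qquad l_{xy}=\beta_0+\beta_1x+\beta_2y,\qquad l_{y^2}=\gamma_0+\gamma_1x+\gamma_2y,$$
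and set
$$\begin{aligned}
\theta_1&=\alpha_0+\alpha_1\beta_2+\alpha_2\gamma_2-\alpha_2\beta_1-\beta_2^2,\\
\theta_2&=\beta_0+\beta_1\beta_2-\alpha_2\gamma_1,\\
\theta_3&=\gamma_0+\alpha_1\gamma_1+\beta_1\gamma_2-\beta_2\gamma_1-\beta_1^2.
\end{aligned}$$
Expanding the products gives
$$\begin{aligned}
w_1&=\theta_1(y-\beta_1)-\theta_2(x-\alpha_1+\beta_2)+\alpha_2\theta_3,\\
w_2&=\theta_3(x-\beta_2)-\theta_2(y-\gamma_2+\beta_1)+\gamma_1\theta_1.
\end{aligned}$$
Up to sign, each $\theta_i$ is a coordinate of $w_1$ or $w_2$. Subtracting $\theta_1,\theta_2,\theta_3$ from $\alpha_0,\beta_0,\gamma_0$ respectively makes all the $\theta_i$ vanish, and hence also $w_1$ and $w_2$. ∎
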